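\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\nukc}{NU$k$C\xspace}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\SUBEXP}{\mathsf{SUBEXP}}

\title{Non-Uniform $k$-Center and the Factor $2$:\\ Conditional Lower Bounds for Two, Three and Four Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Non-Uniform $k$-Center with $t$ radii ($t$-\nukc), a metric space must be covered by $k_i$ balls of radius $\alpha r_i$, for $1\le i\le t$, with $\alpha$ as small as possible. Inamdar and Varadarajan gave a constant approximation for $t=4$, and one is now known for every fixed $t$. To our knowledge, the best lower bound for any fixed $t$ has been the factor $2$ inherited from $k$-center.

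We prove that $4$-\nukc has no polynomial-time $2.33$-approximation unless $\PP=\NP$. This holds even if the cumulative budgets may be exceeded by a factor $1+\eps$, for a small constant $\eps>0$. Under the same assumption, it gives a negative answer to a question of Blauth and Pr\"u{\ss}ner. Assuming that $\NP$ does not have subexponential-time algorithms, we rule out every ratio below $1+\sqrt2\approx2.41$ for two radii, and every ratio below $(1+\sqrt{17})/2\approx2.56$ for three radii, or for two radii with outliers. For the last problem, under this assumption, the optimal ratio is exactly $2r_1/r_2$ whenever $r_2/r_1$ is a fixed rational between $(\sqrt{17}-1)/4\approx0.781$ and $1$.
\end{abstract}

\section{Introduction}

In the $k$-center problem, we wish to cover a finite metric space $(X,d)$ by $k$ balls of a common radius, which should be as small as possible. Its approximability has long been settled. There are $2$-approximations \cite{Gon,HS}, and a better ratio would imply $\PP=\NP$ \cite{HN}. The threshold is the same for \emph{Robust} $k$-center, in which only a prescribed number of points must be covered. Charikar et al.\ \cite{CKMN} gave a $3$-approximation for this variant, and the ratio was later lowered to $2$ \cite{CGK,HPST}.

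We ask whether the threshold stays at $2$ when the balls come in a few different sizes. The following problem is due to Chakrabarty, Goyal and Krishnaswamy \cite{CGK}.

\begin{definition}[$t$-\nukc]
An instance $\I=((X,d),(k_1,\ldots,k_t),(r_1,\ldots,r_t))$ consists of a finite metric space, integer budgets $k_i\ge0$, and radii $r_1\ge\cdots\ge r_t\ge0$. A \emph{solution of dilation $\alpha$} is a tuple $(\B_1,\ldots,\B_t)$, where $\B_i$ consists of at most $k_i$ balls of radius $\alpha r_i$ centered in $X$, and the balls together cover $X$. The goal is to minimize $\alpha$. In \emph{Robust $t$-\nukc}, the balls need only cover a given number of points.
\end{definition}

When $t$ is part of the input, no constant approximation exists unless $\PP=\NP$ \cite{CGK}. That reduction produces tree metrics with an unbounded number of radii, and it does not apply to fixed $t$. For fixed $t$, the progress has been algorithmic. Chakrabarty et al.\ \cite{CGK} obtained the ratio $1+\sqrt5$ for $2$-\nukc. Chakrabarty and Negahbani \cite{CN} obtained $10$ for Robust $2$-\nukc, and Jia et al.\ \cite{JRSS} obtained $22$ for $3$-\nukc. Inamdar and Varadarajan \cite{IV} gave constant approximations for Robust $3$-\nukc and $4$-\nukc. As reported in \cite{BP}, Inamdar, Lochet and Panolan have since done so for every fixed $t$. We are not aware of an earlier lower bound above $2$ for any of these problems.

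The factor $2$ can be reached, or approached, if the rules are relaxed. Bandyapadhyay et al.\ \cite{BFM} gave a $2$-approximation for any $t$ in time $2^{O(k\log k)}|X|^{O(1)}$, where $k=\sum_ik_i$. Another relaxation lets the cumulative budgets $k_1+\cdots+k_\ell$ be exceeded by some factor. In this model, Blauth and Pr\"u{\ss}ner \cite{BP} obtained ratio $2+\eps$ with violation $O_\eps(1)$, and, by a randomized algorithm, ratio $8+\eps$ with violation $1+\eps$. They asked whether ratio $2+\eps$ and violation $1+\eps$ can be achieved together.

\paragraph{Our Results and Techniques.}
We prove the lower bounds in the following table, where $\SUBEXP=\bigcap_{c>0}\mathsf{DTIME}(2^{n^c})$. Under the stated assumption, no polynomial-time algorithm achieves a constant ratio below the bound. Each bound carries over to larger numbers of radii.

\begin{center}
\begin{tabular}{llll}
\hline
Problem & Lower bound & Assumption & Upper bound\\
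\hline
$4$-\nukc, Robust $3$-\nukc & $2.33$ & $\PP\ne\NP$ & $O(1)$ \cite{IV}\\
$3$-\nukc, Robust $2$-\nukc & $(1+\sqrt{17})/2$ & $\NP\not\subseteq\SUBEXP$ & $22$ \cite{JRSS}, $10$ \cite{CN}\\
$2$-\nukc & $1+\sqrt2$ & $\NP\not\subseteq\SUBEXP$ & $1+\sqrt5$ \cite{CGK}\\
\hline
\end{tabular}
\end{center}

The first bound tolerates a small violation of the cumulative budgets, so the question of \cite{BP} has a negative answer unless $\PP=\NP$.

Gaps remain in all three rows, but in one regime our bound is exact. The algorithms of \cite{CGK,IV} handle radii that are close to each other by merging them into one class. For two radii this gives the ratio $2r_1/r_2$. We show that, unless $\NP\subseteq\SUBEXP$, merging is optimal for Robust $2$-\nukc when $r_2/r_1$ is a fixed rational between $(\sqrt{17}-1)/4$ and $1$.

We reduce from vertex cover in a $t$-partite graph with a separate budget for each part. The natural attempt makes each vertex of the $i$th part the center of a ball of radius $r_i$, and each edge a point to be covered. At dilation above $2$ this fails in two ways. First, a large ball centered at an edge does the work of both endpoints. Second, since the radii are close, a dilated small ball can stand in for a large ball at any vertex. Replicating the vertices of small radius makes the first gain negligible. However, it also supplies many more small balls, which makes the second gain overwhelming.

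Our main idea is to hide the centers of the large balls, using a second hard instance derived from the same input. We replace each vertex by a copy of the hypergraph of Dinur, Guruswami, Khot and Regev \cite{DGKR}, whose hyperedges have size at most $q$. In the yes case, about a $1/q$ fraction of its vertices form a cover. In the no case, a cover needs nearly all vertices. A dilated large ball centered at a hyperedge does the work of at most $q$ vertices, so large balls are about as useful as they were in the yes case. A dilated small ball does the work of only one vertex, which is negligible for large $q$. The argument relies on the gap of \cite{DGKR} being nearly the full factor $q$.

This construction spends one radius class on outliers, so that unused centers need not be covered. To reach $t=2$, we remove the outliers with the help of a third hard instance.

\section{Definitions, Main Results, and Vertex Cover}

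\subsection{Problem Definitions}

We write $B(p,R)=\{x\in X:d(p,x)\le R\}$. An instance is \emph{feasible} if it has a solution of dilation $1$. On a feasible instance, an $\alpha$-approximation must return a solution of dilation at most $\alpha$, and we use no other property of it. A ball of radius $0$ covers just its center. Hence Robust $t$-\nukc with $k_{t+1}$ outliers is the special case $r_{t+1}=0$ of $(t+1)$-\nukc \cite{CGK,IV}. The relaxation studied in \cite{BP} is the following.

\begin{definition}[Relaxed Solutions]
For $\sigma\ge1$, a \emph{$\sigma$-relaxed} solution is defined like a solution, except that the constraints $|\B_i|\le k_i$ are replaced by $\sum_{i\le\ell}|\B_i|\le\sigma\sum_{i\le\ell}k_i$ for every $\ell$.
\end{definition}

For a graph or hypergraph $H$, let $\tau(H)$ be the minimum size of a vertex cover. Hyperedges are always non-empty. For $t=2$, the next problem is a gap version of the spare allocation problem of Kuo and Fuchs \cite{KF}.

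\begin{definition}[Budgeted $t$-Vertex Cover with Gap $\delta$]
The input is a graph $G$, a partition of its vertices into non-empty independent sets $V_1,\ldots,V_t$, and integers $0\le b_i\le|V_i|$. In a \emph{yes-instance}, some vertex cover $S$ has $|S\cap V_i|\le b_i$ for all $i$. In a \emph{no-instance}, no vertex cover $S$ has $|S\cap V_i|\le b_i+\delta|V_i|$ for all $i$.
\end{definition}

\begin{definition}[$(\beta,\gamma)$-Bipartite Expansion]
Here $0<\beta\le1$ and $0<\gamma<1/2$ are rational constants. The input is a bipartite graph $G$ with non-empty sides $V_1,V_2$. In a \emph{yes-instance}, some set of at least $\beta|V_1|$ vertices of $V_1$ has at most $\gamma|V_2|$ neighbors. In a \emph{no-instance}, every set of at least $\beta|V_1|/2$ vertices of $V_1$ has at least $(1-\gamma)|V_2|$ neighbors.
\end{definition}

A set $S$ is a vertex cover of a bipartite graph exactly when it contains all neighbors of $V_1\setminus S$. This gives the following restatement.

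\begin{observation}\label{obs:expansion}
A yes-instance of $(\beta,\gamma)$-Bipartite Expansion has a vertex cover $S$ with $|S\cap V_1|\le(1-\beta)|V_1|$ and $|S\cap V_2|\le\gamma|V_2|$. In a no-instance, every vertex cover $S$ with $|S\cap V_1|\le(1-\beta/2)|V_1|$ has $|S\cap V_2|\ge(1-\gamma)|V_2|$.
\end{observation}

\subsection{Main Lower Bounds for $t$-\nukc}

We first explain how the main results follow from the later sections. For $t\ge2$ and rational $0<\rho<1$, let
\[
\alpha_t(\rho)=\min\{2/\rho,\ \rho^{t-2}+2\rho^{t-1}\}.
\]
Theorem~\ref{thm:reduction} in Section~\ref{sec:robust} reduces Budgeted $t$-Vertex Cover, with any constant gap, to $(t+1)$-\nukc with radii $(1,\rho,\ldots,\rho^{t-1},0)$. Yes-instances become feasible instances. No-instances become instances with no $(1+\eps)$-relaxed solution of dilation below $\alpha_t(\rho)$. We could therefore tell the two apart by running an algorithm of smaller ratio and checking its output.

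\paragraph{Four Radii.}
Budgeted $3$-Vertex Cover is $\NP$-hard for some constant gap (Lemma~\ref{lem:three}). For $\rho=0.858$ we have $2/\rho>2.331$ and $\rho+2\rho^2=2.330328$. Thus $\alpha_3(\rho)>2.33$, and we get our first result.

\begin{theorem}\label{thm:four}
Unless $\PP=\NP$, neither Robust $3$-\nukc nor $4$-\nukc has a polynomial-time $2.33$-approximation. For some absolute constant $\eps>0$, this remains true for $4$-\nukc when the algorithm may return a $(1+\eps)$-relaxed solution.
\end{theorem}

\paragraph{Three Radii.}
Unless $\NP\subseteq\SUBEXP$, there is a constant gap for which Budgeted $2$-Vertex Cover has no polynomial-time algorithm (Lemma~\ref{lem:two}). The bound $\alpha_2(\rho)=\min\{2/\rho,1+2\rho\}$ tends to $(1+\sqrt{17})/2$ as $\rho$ tends to $(\sqrt{17}-1)/4$. For larger $\rho$ it equals $2/\rho$.

This last value can be attained. Given a feasible instance of Robust $2$-\nukc with $r_2=\rho r_1$, run the $2$-approximation for Robust $k$-center \cite{CGK,HPST} with $k=k_1+k_2$. It returns balls of radius at most $2r_1=(2/\rho)r_2$. By scaling, this is a $(2/\rho)$-approximation.

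\begin{theorem}\label{thm:three}
Assume $\NP\not\subseteq\SUBEXP$. For every rational $\rho\in(1/2,1)$ and every $\alpha<\min\{2/\rho,1+2\rho\}$, Robust $2$-\nukc with $r_2=\rho r_1$ has no polynomial-time $\alpha$-approximation. Consequently:
\begin{enumerate}
\item[(a)] Neither Robust $2$-\nukc nor $3$-\nukc has a polynomial-time $\alpha$-approximation for any constant $\alpha<(1+\sqrt{17})/2$.
\item[(b)] For rational $\rho$ with $(\sqrt{17}-1)/4<\rho<1$, the best polynomial-time ratio for Robust $2$-\nukc with $r_2=\rho r_1$ is exactly $2/\rho$.
\end{enumerate}
\end{theorem}

\paragraph{Two Radii.}
Theorem~\ref{thm:nooutliers} in Section~\ref{sec:outliers} reduces Bipartite Expansion to $2$-\nukc with radii $(1,\rho)$ and gap $\min\{1+1/\rho,1+2\rho\}$. This gap tends to $1+\sqrt2$ as $\rho$ tends to $1/\sqrt2$. The hardness of Bipartite Expansion (Lemma~\ref{lem:KS}) now gives the following.

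\begin{theorem}\label{thm:two}
Unless $\NP\subseteq\SUBEXP$, $2$-\nukc has no polynomial-time $\alpha$-approximation for any constant $\alpha<1+\sqrt2$.
\end{theorem}

\subsection{Known Hardness Results}

We use three results from the literature. The first is due to Dinur et al.\ \cite[Theorem 4.1 and Lemmas 4.2, 4.3]{DGKR}. Their hypergraph has vertex weights, which are removed by duplicating vertices, as noted in their introduction.

\begin{lemma}[\cite{DGKR}]\label{lem:DGKR}
Fix $L\in\NP$, an integer $q\ge3$, and $\eps'>0$. There is a polynomial-time map from strings $y$ to hypergraphs $H=(A,E)$ with hyperedges of size at most $q$, such that $\tau(H)\le(\frac1{q-1}+\eps')|A|$ if $y\in L$, and $\tau(H)\ge(1-\eps')|A|$ if $y\notin L$.
\end{lemma}

The second is the main theorem of Khot and Saket \cite{KS}. They allow any positive constant in place of the factor $1/2$ in our definition of a no-instance, so nothing is lost by taking $\beta$ rational.

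\begin{lemma}[\cite{KS}]\label{lem:KS}
Fix $\gamma$. If, for every constant $\beta$, the yes- and no-instances of $(\beta,\gamma)$-Bipartite Expansion can be distinguished in polynomial time, then $\NP\subseteq\SUBEXP$.
\end{lemma}

The third is the standard hardness of vertex cover in graphs of bounded degree.

\begin{lemma}\label{lem:VC}
There is a rational constant $0<\eta<1$ with the following property. For every $L\in\NP$, there is a polynomial-time map from strings $y$ to pairs $(F,b)$, where $F$ is a graph with all degrees between $1$ and $6$, and $b\le\min\{|V(F)|,|E(F)|\}$. If $y\in L$ then $\tau(F)\le b$, and otherwise $\tau(F)\ge b+\eta|E(F)|$.
\end{lemma}
\begin{proof}
Consider formulas in which every clause has three distinct variables and every variable occurs five times. For some rational $\eta_0>0$, it is $\NP$-hard to distinguish the satisfiable ones from those in which at most a $1-\eta_0$ fraction of the clauses can be satisfied \cite{Feige}.

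Given such a formula with $h$ clauses, create a triangle on the literal occurrences of each clause, and join contradictory occurrences. The resulting graph $F$ has $3h$ vertices, degrees between $2$ and $6$, and between $3h$ and $9h$ edges. Its independence number is the maximum number of simultaneously satisfiable clauses. Take $b=2h$ and $\eta=\eta_0/9$.
\end{proof}

We will apply Lemmas~\ref{lem:DGKR} and~\ref{lem:VC} with $L$ equal to the set of yes-instances of the problem we are reducing from. The objects they produce are then in their yes cases on a yes-instance, and in their no cases on a no-instance.

\section{From Budgeted $t$-Vertex Cover to Robust $t$-\nukc}\label{sec:robust}

Fix $t\ge2$, $\delta>0$, and a rational $0<\rho<1$. Let $r_i=\rho^{i-1}$ for $1\le i\le t$. We are given an instance $(G,(V_i),(b_i))$ of Budgeted $t$-Vertex Cover with gap $\delta$. Fix an integer $N\ge\max\{10,8/\delta\}$, and set
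\[
\eps=1/N,\qquad q=2N^t.
\]
The reduction has two phases. The first chooses a hypergraph for each part of $G$. The second combines these hypergraphs with $G$ to form a metric space.

\paragraph{Phase 1.}
The yes-instances form a language in $\NP$. We apply Lemma~\ref{lem:DGKR} to the given instance with $\eps'=\eps/(2q)$, and obtain $H=(A,E)$. Since $q-1\ge2/\eps$, we have $\frac1{q-1}+\eps'\le\frac{1+\eps}q$. Let
\[
P=|A|\prod_{i=1}^t|V_i|,\qquad m_i=N^{i-1}P\quad(1\le i\le t).
\]
For $i<t$, let $q_i=q$, and let $H_i=(A_i,E_i)$ be a disjoint union of copies of $H$ with $|A_i|=qm_i/|V_i|$. For the last part, let $q_t=1$, and let $H_t=(A_t,E_t)$ have $m_t/|V_t|$ vertices, with all singletons as its hyperedges.

The hyperedges of $H_i$ have size at most $q_i$. The quantity $\tau$ is additive over disjoint unions, and $\tau(H_t)=|A_t|$. Hence, for every $i\le t$,
\begin{align}
\tau(H_i)&\le(1+\eps)|A_i|/q_i&&\text{on a yes-instance},\label{eq:yes}\\
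\tau(H_i)&\ge(1-\eps)|A_i|&&\text{on a no-instance}.\label{eq:no}
\end{align}

\paragraph{Phase 2.}
We build an edge-weighted graph $\Gamma$ with two kinds of points.
\begin{itemize}
\item The \emph{sites of level $i$} are the elements of $C_i=V_i\times A_i$. Note that $|C_i|=q_im_i$. Let $C=C_1\cup\cdots\cup C_t$.
\item For each edge $uv$ of $G$, with $u\in V_i$, $v\in V_j$ and $i<j$, and for each $e\in E_i$ and $f\in E_j$, we create $4|C|$ \emph{clients of type $(u,v,e,f)$}. Each is joined to the sites in $\{u\}\times e$ by edges of length $r_i$, and to the sites in $\{v\}\times f$ by edges of length $r_j$.
\end{itemize}
A client has at most $q_i$ neighbors of level $i$. In particular, it has at most one neighbor of level $t$.

Let $X$ be the set of all sites and clients, and let $d$ be the shortest-path distance in $\Gamma$, truncated at $3$. All balls below have radius less than $3$, so the truncation does not affect them. With $\beta_i=b_i/|V_i|\le1$, define
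\[
k_i=\lfloor(1+\eps)\beta_im_i\rfloor\quad(1\le i\le t),\qquad k_{t+1}=|C|.
\]
The output is $\I=((X,d),(k_1,\ldots,k_{t+1}),(r_1,\ldots,r_t,0))$. Since $t$, $N$ and $q$ are constants, it is computed in polynomial time.

\medskip
To analyze $\I$, we say that a ball $B(p,R)$ \emph{opens} a site $c\in C_j$ if $d(p,c)+r_j\le R$. Balls of radius $0$ open nothing. Given a collection of balls, we call $u\in V_i$ \emph{full} if
\[
\{a\in A_i:\ (u,a)\text{ is opened by some ball}\}
\]
is a vertex cover of $H_i$.

\begin{observation}\label{obs:cover}
(a) Let $S$ be a vertex cover of $G$, and let $T_i$ be a vertex cover of $H_i$ for each $i$. Then the balls of radius $r_i$ around the sites $(S\cap V_i)\times T_i$, for $1\le i\le t$, cover all clients.

(b) If fewer than $4|C|$ balls, each of radius less than $3$, cover all clients, then the full vertices form a vertex cover of $G$.

Both statements remain true if we add to $\Gamma$ new points, and new edges of positive length that are not incident to clients.
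\end{observation}
\begin{proof}
For (a), take a client of type $(u,v,e,f)$. One of $u,v$ is in $S$, say $u\in V_i$. Since $T_i$ meets $e$, the client is joined to a chosen site by an edge of length $r_i$.

For (b), suppose that neither endpoint of an edge $uv$ is full. Then there are hyperedges $e,f$ such that no site of $(\{u\}\times e)\cup(\{v\}\times f)$ is opened. Some client $x$ of type $(u,v,e,f)$ is not the center of any ball. Let $B(p,R)$ cover $x$. A shortest path from $p$ to $x$ enters $x$ from one of these sites, say $c\in C_j$. Then $d(p,c)+r_j=d(p,x)\le R$, so $c$ is opened. This is a contradiction.
\end{proof}

The next lemma is where the value of $\alpha_t(\rho)$ is used.

\begin{lemma}\label{lem:open}
Let $\alpha<\alpha_t(\rho)$ and $1\le i,j\le t$. A ball of radius $\alpha r_i$ opens at most $q_j$ sites of level $j$ if $j\ge i$, and at most one site of level $j$ if $j<i$.
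\end{lemma}
\begin{proof}
Suppose that $B(p,\alpha r_i)$ opens $c\in C_j$, and consider a shortest path from $p$ to $c$. If it has at least two edges, it ends with $c',x,c$, where $x$ is a client and $c'\ne c$ is a site of some level $j'$. Since $x$ has at most one neighbor of level $t$, the levels $j$ and $j'$ are not both $t$. Therefore
\[
d(p,c)+r_j\ \ge\ r_{j'}+2r_j\ \ge\ r_{t-1}+2r_t\ >\ \alpha\ \ge\ \alpha r_i,
\]
which is a contradiction. So either $p=c$, or $p$ is a client adjacent to $c$.

It follows that a ball centered at a site opens at most that site. If $p$ is a client, the ball opens only neighbors of $p$, of which at most $q_j$ have level $j$. In this case we also have $2r_j\le\alpha r_i<2r_i/\rho$, which forces $j\ge i$.
\end{proof}

\begin{lemma}\label{lem:main}
(a) On a yes-instance, $\I$ is feasible. (b) On a no-instance, $\I$ has no $(1+\eps)$-relaxed solution of dilation $\alpha<\alpha_t(\rho)$.
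\end{lemma}
\begin{proof}
For (a), let $S$ be a vertex cover of $G$ within the budgets, and let $T_i$ be a minimum vertex cover of $H_i$. By \eqref{eq:yes},
\[
|(S\cap V_i)\times T_i|\le(1+\eps)\,b_i|A_i|/q_i=(1+\eps)\beta_im_i.
\]
The left side is an integer, so it is at most $k_i$. The balls of Observation~\ref{obs:cover}(a) cover the clients, and the $k_{t+1}=|C|$ balls of radius $0$ cover the sites.

For (b), suppose that $(\B_1,\ldots,\B_{t+1})$ is such a solution. Since $k_i\le1.1|C_i|$ for $i\le t$, it has at most $1.1(1.1|C|+|C|)<4|C|$ balls. By Observation~\ref{obs:cover}(b), the set $S$ of full vertices is a vertex cover of $G$. We will bound $|S\cap V_j|$ for each $j\le t$.

We have $\sum_{i<j}m_i\le2\eps m_j$. Using $\eps\le1/10$ and $\beta_i\le1$, we get
\begin{equation}\label{eq:count}
\sum_{i\le j}|\B_i|\le(1+\eps)^2(\beta_j+2\eps)m_j\le(\beta_j+5\eps)m_j.
\end{equation}
By Lemma~\ref{lem:open}, these balls open at most $(\beta_j+5\eps)m_jq_j=(\beta_j+5\eps)|C_j|$ sites of level $j$.

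If $j<t$, we must also account for the balls in $\B_{j+1},\ldots,\B_t$. Each of them opens at most one site of level $j$. By \eqref{eq:count} applied to level $t$, their number is at most
\[
2m_t\le2N^{t-1}m_j=\eps qm_j=\eps|C_j|.
\]
Thus, for every $j\le t$, at most $(\beta_j+6\eps)|V_j||A_j|$ sites of level $j$ are opened.

By \eqref{eq:no}, a full vertex $u\in V_j$ has at least $(1-\eps)|A_j|$ opened sites in $\{u\}\times A_j$. Hence
\[
|S\cap V_j|\le\frac{\beta_j+6\eps}{1-\eps}\,|V_j|\le(\beta_j+8\eps)|V_j|\le b_j+\delta|V_j|
\]
for every $j$. A no-instance has no such vertex cover.
\end{proof}

We summarize the reduction in the following theorem.

\begin{theorem}\label{thm:reduction}
For every $t\ge2$, $\delta>0$ and rational $0<\rho<1$, there are $\eps>0$ and a polynomial-time map from Budgeted $t$-Vertex Cover with gap $\delta$ to $(t+1)$-\nukc with radii $(1,\rho,\ldots,\rho^{t-1},0)$, such that: (a) the image of a yes-instance is feasible; (b) the image of a no-instance has no $(1+\eps)$-relaxed solution of dilation less than $\alpha_t(\rho)$.
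\end{theorem}

\begin{remark}
Since the last radius is $0$, the output is also an unweighted instance of Robust $t$-\nukc. The lower bounds for the robust problem therefore apply to the weighted and colorful generalizations studied in \cite{IV}.
\end{remark}

\section{Removing the Outliers in Robust $2$-\nukc}\label{sec:outliers}

The outliers in Section~\ref{sec:robust} served only to cover the sites. For $t=2$, we now cover the sites by additional balls of radius $\rho$ instead. For level $1$, we can put these balls at known locations, at the cost of a smaller gap. This does not work for level $2$, because a dilated ball at such a location would open every level-$2$ site that it was meant to cover. So we hide those locations in an instance of vertex cover.

Fix a rational $\rho\in(1/2,1)$. Let $\eta$ be the constant of Lemma~\ref{lem:VC}, and let $\gamma=\eta/4$. We are given an instance $G$ of $(\beta,\gamma)$-Bipartite Expansion, for some constant $\beta$. Fix an integer $N\ge\max\{6/\beta,20/\eta\}$, and set $\eps=1/N$ and $q=2N^2$.

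\paragraph{Phase 1.}
We apply Lemmas~\ref{lem:DGKR} and~\ref{lem:VC} to $G$, with $L$ the set of yes-instances and $\eps'=\eps/(2q)$. This gives $H=(A,E)$ and $(F,b)$. We then build $H_1$, $H_2$ and $\Gamma$ as in Section~\ref{sec:robust} with $t=2$, except that we take $P=|A||V_1||V_2||E(F)|$. Thus
\[
m_2=Nm_1,\qquad |C_1|=qm_1,\qquad |C_2|=m_2,
\]
and \eqref{eq:yes} and \eqref{eq:no} still hold.

Let $F'$ be a disjoint union of $m_2/|E(F)|$ copies of $F$, and let $b'=bm_2/|E(F)|\le m_2$. Then $F'$ has $m_2$ edges, and
\begin{equation}\label{eq:F}
\tau(F')\le b'\ \text{ on a yes-instance},\qquad\tau(F')\ge b'+\eta m_2\ \text{ on a no-instance}.
\end{equation}

\paragraph{Phase 2.}
We add two kinds of points to $\Gamma$. All new edges have length $\rho$.
\begin{itemize}
\item Partition $C_1$ arbitrarily into $m_1$ groups of $q$ sites. For each group, add a \emph{hub} joined to the sites of the group.
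\item Identify the sites of $C_2$ with the edges of $F'$ by an arbitrary bijection. Add the vertices of $F'$ as \emph{guards}. Join each site of $C_2$ to its two endpoints, and join any two guards that are adjacent in $F'$.
\end{itemize}
Let $(X,d)$ be the shortest-path metric of the enlarged graph, truncated at $3$. The output is the $2$-\nukc instance $\I'=((X,d),(k_1,k_2),(1,\rho))$, where
\[
k_1=\lfloor(1+\eps)(1-\beta)m_1\rfloor,\qquad k_2=\lfloor\gamma m_2\rfloor+m_1+b'.
\]
Note that $k_1\le m_1$ and $k_2\le2m_2$. Opened sites and full vertices are defined as before, with respect to the new metric, and Observation~\ref{obs:cover} applies. The following lemma takes the place of Lemma~\ref{lem:open}.

\begin{lemma}\label{lem:open2}
Let $\alpha<\min\{1+1/\rho,1+2\rho\}$.

(a) A ball of radius $\alpha\rho$ opens at most one site of $C_1$. The sites of $C_2$ that it opens, viewed as edges of $F'$, have a vertex cover of size at most $1$.

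(b) A ball of radius $\alpha$ opens at most $q$ sites of $C_1$. The sites of $C_2$ that it opens, viewed as edges of $F'$, have a vertex cover of size at most $6$.
\end{lemma}
\begin{proof}
Let $p$ be the center of the ball. Every edge has length $\rho$ or $1$, and no two sites are adjacent. Each client has exactly one incident edge of length $\rho$, which leads to its only neighbor in $C_2$.

(a) The radius is less than $1+\rho$. If $c\in C_1$ is opened, then $d(p,c)<\rho$, so $c=p$. If $z\in C_2$ is opened, then $d(p,z)<1<2\rho$, so $z$ is $p$ or a neighbor of $p$. When $p$ is a guard, all such $z$ are edges of $F'$ incident to $p$. Otherwise there is at most one such $z$.

(b) The radius is less than $1+2\rho$. If $c\in C_1$ is opened, then $d(p,c)<2\rho$, so $c$ is $p$ or a neighbor of $p$. There are at most $q$ such sites.

If $z\in C_2$ is opened, then $d(p,z)<1+\rho<3\rho$. So a shortest path from $p$ to $z$ has at most two edges, and if it has two, both have length $\rho$. In that case its middle point is a neighbor of $z$ that cannot be a client, and is therefore a guard. Thus $z$ is $p$, a neighbor of $p$, or a neighbor of a guard adjacent to $p$. We consider each kind of center.
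\begin{itemize}
\item If $p$ is a hub or lies in $C_1$, there is no such $z$.
\item If $p$ is a client, there is only one such $z$.
\item If $p\in C_2$, every such $z$ is incident in $F'$ to one of the two endpoints of $p$.
\item If $p$ is a guard, every such $z$ is incident in $F'$ to one of the at most six guards adjacent to $p$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}
(a) On a yes-instance, $\I'$ is feasible. (b) On a no-instance, $\I'$ has no solution of dilation $\alpha<\min\{1+1/\rho,1+2\rho\}$.
\end{lemma}
\begin{proof}
For (a), take the vertex cover $S$ of Observation~\ref{obs:expansion}, a minimum vertex cover $T_1$ of $H_1$, and $T_2=A_2$. By Observation~\ref{obs:cover}(a) and \eqref{eq:yes}, we can cover the clients with at most $k_1$ balls of radius $1$ and at most $\lfloor\gamma m_2\rfloor$ balls of radius $\rho$. The $m_1$ balls of radius $\rho$ around the hubs cover the hubs and $C_1$.

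Finally, place balls of radius $\rho$ at a vertex cover of $F'$ of size at most $b'$. They cover $C_2$. Since $F'$ has no isolated vertex, they also cover all guards. In total we have used at most $k_2$ balls of radius $\rho$.

For (b), suppose that such a solution exists. It has at most $m_1+2m_2<4|C|$ balls, so the set $S$ of full vertices is a vertex cover of $G$. We have $k_2\le2Nm_1=\eps|C_1|$. By Lemma~\ref{lem:open2}, the number of opened sites in $C_1$ is at most
\[
qk_1+k_2\le(1-\beta+2\eps)|C_1|.
\]
By \eqref{eq:no} and $\eps\le\beta/6$, it follows that
\[
|S\cap V_1|\le\frac{1-\beta+2\eps}{1-\eps}\,|V_1|\le(1-\beta/2)|V_1|.
\]
Observation~\ref{obs:expansion} now gives $|S\cap V_2|\ge(1-\gamma)|V_2|$. The only vertex cover of $H_2$ is $A_2$, so all sites of a full vertex of $V_2$ are opened. Hence at most $\gamma m_2$ sites of $C_2$ are unopened.

We use this to construct a vertex cover of $F'$. By Lemma~\ref{lem:open2}, the opened edges can be covered with one guard per ball of radius $\alpha\rho$ and six guards per ball of radius $\alpha$. We add one endpoint of each unopened edge. Since $\gamma=\eta/4$ and $\eps\le\eta/20$, we obtain
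\[
\tau(F')\le k_2+6k_1+\gamma m_2\le b'+(2\gamma+7\eps)m_2<b'+\eta m_2.
\]
This contradicts \eqref{eq:F}.
\end{proof}

We have thus proved the main result of this section.

\begin{theorem}\label{thm:nooutliers}
There is an absolute constant $\gamma$ for which the following holds. For every constant $\beta$ and every rational $\rho\in(1/2,1)$, there is a polynomial-time map from $(\beta,\gamma)$-Bipartite Expansion to $2$-\nukc with radii $(1,\rho)$, such that: (a) the image of a yes-instance is feasible; (b) the image of a no-instance has no solution of dilation less than $\min\{1+1/\rho,1+2\rho\}$.
\end{theorem}

\section{Hardness of Budgeted Vertex Cover}

It remains to supply the hard instances used in Theorems~\ref{thm:four} and~\ref{thm:three}. With three parts, we can start from ordinary vertex cover.

\begin{lemma}\label{lem:three}
Budgeted $3$-Vertex Cover with gap $\eta/5$ is $\NP$-hard.
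\end{lemma}
\begin{proof}
Take $(F,b)$ from Lemma~\ref{lem:VC}. Form $F^*$ by replacing each edge $e=uv$ by a path $u,e',e'',v$ with two new vertices. Then $\tau(F^*)=\tau(F)+|E(F)|$ \cite{Poljak}. Indeed, a cover of $F$ extends to $F^*$ with one new vertex per path. Conversely, a cover of $F^*$ contains a new vertex on every path, and contains both if it contains neither $u$ nor $v$.

The original vertices, the vertices $e'$, and the vertices $e''$ form three independent sets. Let $G$ consist of three disjoint copies of $F^*$. Assign these three sets to $V_1,V_2,V_3$ using a different cyclic shift in each copy. Each $V_i$ is then independent, and contains exactly one copy of every vertex of $F^*$. In particular, $|V_i|=|V(F)|+2|E(F)|\le4|E(F)|$. Set $b_i=b+|E(F)|\le|V_i|$.

If $\tau(F)\le b$, use the same minimum cover in all three copies. It has at most $b_i$ vertices in each $V_i$. If $\tau(F)\ge b+\eta|E(F)|$, then every vertex cover of $G$ has at least $3\tau(F^*)$ vertices. Some part $V_i$ contains at least $\tau(F^*)\ge b_i+\eta|E(F)|>b_i+\eta|V_i|/5$ of them.
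\end{proof}

With two parts, a minimum vertex cover can be computed in polynomial time, so the hardness has to come from the separate budgets. This is where we use the stronger assumption.

\begin{lemma}\label{lem:two}
If Budgeted $2$-Vertex Cover with gap $\delta$ can be decided in polynomial time for every constant $\delta>0$, then $\NP\subseteq\SUBEXP$.
\end{lemma}
\begin{proof}
Given an instance of $(\beta,1/4)$-Bipartite Expansion, set $b_1=\lfloor(1-\beta)|V_1|\rfloor$, $b_2=\lfloor|V_2|/4\rfloor$ and $\delta=\beta/4$. Then $b_1+\delta|V_1|\le(1-\beta/2)|V_1|$ and $b_2+\delta|V_2|<\frac34|V_2|$. By Observation~\ref{obs:expansion}, yes-instances map to yes-instances and no-instances map to no-instances. The claim follows from Lemma~\ref{lem:KS}.
\end{proof}

\begin{remark}
All of our reductions run in polynomial time, and $\SUBEXP$ enters only through Lemma~\ref{lem:KS}. In particular, $\NP$-hardness of Budgeted $2$-Vertex Cover with any one constant gap would give Theorem~\ref{thm:three} under the assumption $\PP\ne\NP$.
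\end{remark}

\end{document}
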